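# Efficient Sampling at the Minimax Rate for Pure Exploration Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study fixed-confidence pure exploration with sampling rules that reuse the closest alternative found by the stopping rule and never search for another one. Chandran, Reddy and Bhashyam showed that a greedy rule of this kind converges to the optimal arm pull proportions if the estimation errors are summable and the objective has bounded curvature. Their theorem gives no rate. We propose Track-and-Cut, a rule of the same kind, and bound its optimality gap at every time. For any identification problem in Gaussian standard or linear bandits, with $M$ arms and characteristic time $T^*$, the relative gap after $t$ samples is $\tilde O(\sqrt{\kappa MT^*/t})$ plus a lower-order term, with universal constants. The factor $\kappa$ is logarithmic for best arm, top-$k$ and thresholding problems, and is never more than twice the number of unknown parameters. No sampling rule, whatever its cost, improves on $\sqrt{MT^*/t}$ in the worst case. For general distributions, we prove convergence with both assumptions removed.**

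***Index Terms*—Pure Exploration, Efficient Sampling, Cutting Planes, Minimax Rate**

## I. Introduction

In a multi-armed bandit, a learner repeatedly chooses one of $M$ distributions (arms) and sees a sample from it. In pure exploration with fixed confidence, the learner must answer a question about the arms, with error probability at most $\delta$, from few samples. Examples are Best Arm Identification (BAI) in standard [2] and linear [3] bandits, and clustering [4]. About $T^*\log(1/\delta)$ samples are necessary, where $1/T^*$ is the value of a max–min problem [2]. The maximum is over arm pull proportions, and the minimum is over instances with a different answer.

Track-and-Stop (T&S) [2] solves this max–min problem at every step. Cheaper rules take one step of gradient ascent [4], [5], of a no-regret learner [6], or of a modified Frank–Wolfe method [7]. Each step still needs a second inner minimization or a linear program. Information-directed selection [8] and Frank–Wolfe self-play [9] work at the empirical proportions, and those papers give asymptotic guarantees for particular problems such as BAI.

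Closest to our work is the Computationally Efficient Pure Exploration (CEPE) algorithm of Chandran, Reddy and Bhashyam [1]. They observe that the stopping rule already solves the inner problem at the empirical proportions, and so supplies a gradient for free. CEPE pulls the arm with the largest gradient entry, and [1, Theorem 1] proves convergence under two assumptions. The first asks for summable estimation errors, which excludes errors of order $t^{-1/2}$. The second asks for a bounded Hessian, but the objective has a kink already in BAI with three arms. The greedy step does fail there: for Gaussian means $(1,0,0)$ it leads to uniform proportions, which are suboptimal [9, Example 4]. A stronger theorem therefore needs a different use of the free gradient.

Our contributions are as follows. (1) We propose Track-and-Cut (T&C), which solves no inner problem beyond that of the stopping rule. (2) For Gaussian arms, we bound its optimality gap at all times, with no smoothness or boundedness assumption (Theorem 1). (3) We give a lower bound for all sampling rules. It matches the leading term in $t$, $M$ and $T^*$, up to logarithms, over scalar problems whose alternatives form polynomially many convex sets (Theorem 2). (4) For general distributions, we obtain the conclusion of [1, Theorem 1] without its two assumptions (Theorem 3).

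## II. System Model

We use the model of [1]. There are $M\ge2$ arms with known features $\alpha_m\in\mathbb R^n$. Arm $m$ produces i.i.d. samples from $P_m(\cdot\mid\theta\alpha_m)$, where $\theta\in\Theta\subseteq\mathbb R^{d\times n}$ is unknown. Standard bandits have the unit vectors of $\mathbb R^M$ as features, and linear bandits have $d=1$. The answer to be found is $\mathcal C(\theta)$, with equivalent answers identified. The set $\mathrm{Alt}(\theta)=\{\lambda\in\Theta:\mathcal C(\lambda)\ne\mathcal C(\theta)\}$ is nonempty, and the KL divergences $D^{(m)}_{\rm KL}$ are finite and continuous. For $x\in\mathbb R_+^M$, let

$$F(x)=\psi(x,\theta)=\inf_{\lambda\in\mathrm{Alt}(\theta)}\sum_{m=1}^M x_mD^{(m)}_{\rm KL}(\theta\alpha_m,\lambda\alpha_m).$$

As an infimum of nonnegative linear functions, $F$ is nondecreasing, positively homogeneous, superadditive and upper semicontinuous. Let $F^*$ be its maximum on the simplex $\mathcal P_M$, and let $\mathcal S^*(\theta)$ be the set of maximizers. We assume $F^*>0$, since otherwise all proportions are optimal, and put $T^*=1/F^*$.

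Let $A_t$ be the arm pulled in round $t$, $N_t$ the vector of pull counts, and $w_t=N_t/t$. We measure a sampling rule by

$$R_t=tF^*-F(N_t),\qquad \mathrm{Gap}_t=\frac{R_t}{tF^*}=1-\frac{F(w_t)}{F^*}.$$

Thus $\mathrm{Gap}_t$ is the fraction of the samples that optimal proportions would have saved.

Given an estimate $\hat\theta_t$, the stopping rule computes $Z(t)=\psi(N_t,\hat\theta_t)$. As in [1], it also returns a minimizer $\lambda_t$ in the closure of $\mathrm{Alt}(\hat\theta_t)$. The vector $g_t$ with entries $D^{(m)}_{\rm KL}(\hat\theta_t\alpha_m,\lambda_t\alpha_m)$ then satisfies

$$\langle g_t,x\rangle\ge\psi(x,\hat\theta_t)\ \text{ for all }x\in\mathbb R_+^M,\quad\text{with equality at }x=N_t.\tag{1}$$

In the *Gaussian model*, $\Theta=\mathbb R^{d\times n}$, arm $m$ has law $\mathcal N(\theta\alpha_m,I_d)$, the features span $\mathbb R^n$, and $\hat\theta_t$ is the least squares estimate. The measurable map $\mathcal C$ is arbitrary. Known unequal variances of the arms can be absorbed into the features.

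## III. Track-and-Cut (T&C) Algorithm

T&C is given in Algorithm 1. Only its sampling rule is new.

### A. Sampling Rule Design

Suppose for a moment that $\hat\theta_t=\theta$. For $s<t$ and $w^*\in\mathcal S^*(\theta)$, (1) gives

$$F(N_t)-F(N_s)\ge\langle g_t,N_t-N_s\rangle,\qquad\langle g_t,w^*\rangle\ge F^*.$$

The first inequality also underlies methods that take subgradients at a running average [10], [11].

Suppose further that the arms have been pulled in fixed proportions $v$ since time $s$, and fix a level $\ell\le F^*$. If $\langle g_t,v\rangle\ge\ell$, the whole stretch has earned at least $\ell$ per sample. Otherwise $g_t$ separates $v$ from $w^*$. So each gradient either certifies progress or gives a cutting plane at $v$, although it was not computed at $v$. Few cuts are possible, and the errors from noise and rounding are paid once per cut rather than once per sample.

**Scores:** For $T=M,2M,4M,\dots$, epoch $T$ runs from time $T$ to time $2T$. In the Gaussian model, epoch $T$ replaces $g_t$ by the optimistic score

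$$u_{t,m}=\tfrac12\Big(|\bar X_{t,m}-\lambda_t\alpha_m|+\sqrt{b/N_{t,m}}\Big)^2,\qquad b=2d+20\log(2T),\tag{2}$$

where $\bar X_{t,m}$ is the sample mean of arm $m$. The use of optimistic gradients follows [6]. For general distributions we take $u_t=g_t$. In both cases, put $z_t=\langle u_t,w_t\rangle$.

**Rays:** A *ray* along $v\in\mathcal P_M$ repeatedly pulls the first arm that minimizes $x_m/v_m$ among those with $v_m>0$. Here $x$ counts the pulls since the ray was opened. This is the rounding rule of [12].

**Cuts:** We use Vaidya's theorem [13], in the form stated in [14, Table 1]. Given a separation oracle for a convex subset of $[0,1]^k$, his deterministic method finds a point of the set or proves that the set contains no ball of radius $r$. It makes $O(k\log(k/r))$ oracle calls and $O(k^4\log(k/r))$ other operations.

For $0<\eta<1$, let $\mathrm{CUT}(\eta)$ be this method on the first $M-1$ coordinates of $\mathcal P_M$, with $r=\eta/(2M)$. Queries outside $\mathcal P_M$ are answered with a violated facet. The other queries are called *proposals*, and each waits for a half-space that excludes it. Every set $(1-\eta)w+\eta\mathcal P_M$ with $w\in\mathcal P_M$ contains a ball of radius $r$. Hence:

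> **(V)** $\mathrm{CUT}(\eta)$ makes $O(M\log(M/\eta))$ proposals. It gives up only if no set $(1-\eta)w+\eta\mathcal P_M$, $w\in\mathcal P_M$, lies in all the half-spaces it has received.

**Levels:** Since $F^*$ is unknown, we aim between the current value and an upper bound, as level methods do [15]. The level is $a+\Delta$, where $a=z_T$. The *offset* $\Delta$ shrinks whenever CUT gives up. If $\Delta$ becomes negligible, or smaller than the observed drop $a-z_t$, the rule keeps the proportions it started the epoch with. We set $\eta(\Delta)=\Delta/(8a+9\Delta)$.

### B. Theoretical Analysis

The theorems concern the sampling rule run without stopping. In the Gaussian model, let $\Lambda$ be the closure of $\mathrm{Alt}(\theta)$. Let $J$ be the least number of closed convex sets with union $\Lambda$, and $J=\infty$ if finitely many do not suffice. Define

$$\kappa=d+\min\{dn,\log J\},\qquad U_t=\kappa MT^*\log^3t,\qquad V_t=M^2(1+dT^*)\log^3t.$$

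The algorithm does not use these quantities.

**Theorem 1.** *There is a universal constant $C$ with the following property. For every instance of the Gaussian model, T&C with scores (2) admits a random time $T_0$ with $\mathbb E[T_0^2]\le M^2+1$ such that, almost surely, for all $t\ge M$,*

$$\mathrm{Gap}_t\le C\sqrt{\frac{U_t}{t}}+C\Big(\frac{V_t+T_0}{t}\Big)^{2/3}.$$

*The same bound without $T_0$ holds for $\mathbb E[\mathrm{Gap}_t]$.*

*Proof.* Section V-B. □

**Theorem 2.** *Consider $M$ scalar unit-variance Gaussian arms and the question whether some mean is positive. For every sampling rule, every $F_0>0$ and every $t\ge M/F_0$, there is an instance with $J=1$ and $F_0\le F^*\le2F_0$ on which*

$$\mathbb E[\mathrm{Gap}_t]\ge\frac1{12}\sqrt{\frac{MT^*}{t}}.$$

*Proof.* Section V-C. □

For general distributions, let $\epsilon_t=\sup_{w\in\mathcal P_M}|\psi(w,\hat\theta_t)-\psi(w,\theta)|$, and let $d_\infty$ denote distance in the maximum norm.

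**Theorem 3.** *Run T&C with $u_t=g_t$. On every sample path with $\epsilon_t\to0$, we have $d_\infty(w_t,\mathcal S^*(\theta))\to0$. If $\epsilon_t=O(t^{-p})$ with $0<p\le1/2$, then $\mathrm{Gap}_t=O(t^{-p}\log^2t)$.*

*Proof.* Section V-D. □

**Stopping Rule:** As in [1], [2], the stopping time $\tau_\delta$ is the first $t\ge M$ with $Z(t)\ge\beta(\delta,t)$. Thresholds of the form required below, valid under every sampling rule, are given in [16].

**Declaration Rule:** The output is $\mathcal C(\hat\theta_{\tau_\delta})$.

**Corollary 1.** *Let $L=\log(1/\delta)\ge2$, and suppose $\beta(\delta,t)\le L+c\log(tL)$ for a constant $c$. On each instance of the Gaussian model, T&C satisfies $\mathbb E[\tau_\delta]\le T^*L+O\big(\sqrt{L\log^3L}\big)$.*

*Proof.* Section V-E. □

**Algorithm 1** *T&C (the stopping rule is checked at every time $t\ge M$)*

```
 1: Pull every arm once.
 2: for T = M, 2M, 4M, ... do
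 3:    t ← T,  a ← z_T,  Δ ← max_m u_{T,m}
 4:    if Δ > 0, start CUT(η(Δ)) and open a ray along its proposal v
 5:    while t < 2T − M and Δ > max{a/T, a − z_t} do          (search)
 6:       pull the next arm of the ray;  t ← t + 1
 7:       if ⟨u_t, v⟩ < a + Δ then
 8:          give the half-space {w : ⟨u_t, w⟩ ≥ a + Δ} to CUT
 9:          if CUT gives up, set Δ ← 0.9Δ and start a new CUT(η(Δ))
10:          open a new ray along the new proposal v
11:       end if
12:    end while
13:    follow a new ray along w_T until time 2T − M           (hold)
14:    pull every arm once                                    (sweep)
15: end for
```

**Remark 1.** *For BAI in standard or linear bandits, top-$k$ identification and thresholding, $d=1$ and $J\le M^2$, so $\kappa=O(\log M)$. The first term in the bound on $\mathbb E[\mathrm{Gap}_t]$ dominates once $t\ge V_t^4/U_t^3$. In that range, Theorems 1 and 2 determine, up to logarithms, the worst-case rate over scalar problems with $J$ polynomial in $M$.*

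**Remark 2.** *In [1], $\epsilon_t\to0$ is deduced from consistency of the estimator. The theorem there also requires $\sum_t\epsilon_t<\infty$ and a bounded Hessian, and Theorem 3 needs neither. If an estimator needs $\sqrt t$ forced pulls per arm, the sweep can be lengthened to $O(\sqrt T)$ rounds. This adds $O(\sqrt T)$ to the bound of Lemma 2 and leaves Theorem 3 intact.*

## IV. Comparison with Existing Methods

### A. Computational Complexity

Forming $u_t$ from $\lambda_t$ has the same order of cost as forming the gradient of CEPE. The rest of a round is two inner products and one minimum, or $O(M)$ operations. All runs of CUT up to time $t$ take $O(M^4\log^3t)$ operations in total, so their cost per sample tends to zero. In short runs with many arms they can still dominate. Our comparison is theoretical, and we report no simulations.

### B. Convergence Guarantees

| Rule | Extra problem solved at each step | Conditions | Gap |
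|---|---|---|---|
| T&S, analyzed in [17] | max–min | bounded means | $\tilde O(t^{-1/4})$ |
| Optimistic T&S [6] | max–max–min | bounded means | $\tilde O(t^{-1/2})$ |
| AdaHedge rule [6] | inner minimum | bounded means | $\tilde O(t^{-1/2})$ |
| CEPE [1] | none | $\sum_t\epsilon_t<\infty$, bounded Hessian | $o(1)$ |
| T&C, Theorem 3 | none | $\epsilon_t\to0$ | $o(1)$ |
| T&C, Theorem 1 | none | Gaussian model | $\tilde O(\sqrt{\kappa MT^*/t})$ |

TABLE I. LEADING TERMS OF THE GUARANTEES.

The first three rows report the shortfall of $Z(t)/t$ that underlies the sample complexity bounds of [6], [17]. Those bounds cover one-parameter exponential families, and their constants involve the range and a Lipschitz constant of the divergence on the parameter set. The bound of Theorem 1 depends on the instance only through $T^*$ and $\kappa$. It shows that the order $t^{-1/2}$ needs no additional minimization over alternatives.

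## V. Proofs of the Theorems

### A. Analysis of One Epoch

Fix an epoch $T$ and $w^*\in\mathcal S^*(\theta)$. Call $t$ a *search round* if sample $t$ is taken in Line 6. Let $\Delta_t$ be the offset at that moment, and put $h_t=\min\{a+\Delta_t,F^*\}$.

**Lemma 1.** *(i) The first $k$ pulls of a ray along $v$ have count vector at least $(k-M)v$.*

*(ii) For a search round $t$, the rays divide $(T,t]$ into at most $K_T=c_1M\log^2T$ intervals, with $c_1$ universal. If $(s,s']$ is one of them and $\ell$ is its level, then $\ell\ge h_t$ and*

$$\langle u_{s'-1},N_{s'-1}-N_s\rangle\ge\ell\,(s'-s-M-1).\tag{3}$$

*Proof.* (i) Let $r=\min_{m:v_m>0}x_m/v_m$ after $k$ pulls. This minimum never decreases, and an arm is pulled only when it attains the minimum. So $x_m\le rv_m+1$ for all $m$, and summing gives $r\ge k-M$.

(ii) Every arm has been pulled, so the first offset is at most $\langle u_T,N_T\rangle=Ta$. Every offset used in a search round exceeds $a/T$. Hence $O(\log T)$ offsets are used, each with $\eta\ge1/(8T+9)$, and (V) gives the count. Levels never increase, so $\ell\ge h_t$.

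If $s'-1-s\le M$, then (3) is trivial. Otherwise the ray stayed open at time $s'-1$, so $\langle u_{s'-1},v\rangle\ge\ell$, and (3) follows from (i). □

**Lemma 2.** *Let $\zeta\ge MF^*/T$, and suppose that*

- *(H1) $\langle u_t,w^*\rangle\ge F^*-\zeta$ and $|z_t-F(w_t)|\le\zeta$ for all $t\in[T,2T]$;*
- *(H2) $F(N_t)-F(N_T)\ge h_t(t-T)-\zeta T$ for every search round $t$ with $\Delta_t\ge\zeta$.*

*Then $R_t\le\frac65R_T+23\zeta T$ for all $t\in[T,2T]$.*

*Proof.* We first show that $\Delta\ge\frac45(F^*-\zeta-a)$ throughout the epoch. This holds initially, because $\Delta\ge\max\{0,F^*-\zeta\}$. If $F^*-\zeta\ge a+\frac98\Delta$, then every $w\in(1-\eta)w^*+\eta\mathcal P_M$ satisfies

$$\langle u_t,w\rangle\ge(1-\eta)\big(a+\tfrac98\Delta\big)=a+\Delta,$$

so CUT cannot give up. When it does give up, therefore, $0.9\Delta>\frac45(F^*-\zeta-a)$, which proves the claim.

Let $\gamma=R_T/T=F^*-F(w_T)$. Since $|F^*-a-\gamma|\le\zeta$, the claim gives

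$$\Delta\ge\tfrac45(\gamma-2\zeta),\qquad F^*-h_t\le\tfrac15\gamma+\zeta.\tag{4}$$

In a search round with $\Delta_t\ge\zeta$ we have $h_t\ge F(w_T)$, so (H2) yields

$$F(w_t)\ge F(w_T)-\zeta.\tag{5}$$

*Case 1: $\gamma\ge7\zeta$.* By (4), $\Delta\ge4\zeta$ throughout. Also $a\le F^*$, so $a/T\le\zeta$. By (5) and (H1), $a-z_t\le3\zeta$ after every search round. Hence the search lasts until time $2T-M$. By (H2) and (4), during the search

$$R_t\le R_T+(\gamma/5+\zeta)T+\zeta T=\tfrac65R_T+2\zeta T.$$

The sweep adds at most $MF^*\le\zeta T$.

*Case 2: $\gamma<7\zeta$.* A search round with $\Delta_t<\zeta$ takes place only if $z_{t-1}>a-\zeta$. Then $F(w_{t-1})\ge F(w_T)-3\zeta$ by (H1). Together with (5), this shows that $F(N_t)\ge(t-1)F(w_T)-6\zeta T$ at $t=T$ and in every search round.

By superadditivity and Lemma 1(i), $k$ rounds of the hold add at least $(k-M)F(w_T)$. The sweep does not decrease $F$. So, throughout the epoch,

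$$F(N_t)\ge(t-2M-1)F(w_T)-6\zeta T.$$

Therefore $R_t\le2T\gamma+3MF^*+6\zeta T\le23\zeta T$. □

### B. Proof of Theorem 1

All implied constants in this subsection are universal. Write sample $i$ as $\theta\alpha_{A_i}+\xi_i$, with $\xi_i$ i.i.d. standard Gaussian. For $B\in\mathbb R^{d\times n}$, define

$$\|B\|_x^2=\sum_mx_m|B\alpha_m|^2,\qquad G_{s,q}(B)=\sum_{i=s+1}^q\langle\xi_i,B\alpha_{A_i}\rangle.$$

Then $F(x)=\frac12\inf_{\lambda\in\Lambda}\|\theta-\lambda\|_x^2$. The log-likelihood ratio of $\theta$ against $\lambda$ is

$$\Phi_t(\lambda)=\tfrac12\|\theta-\lambda\|_{N_t}^2+G_{0,t}(\theta-\lambda)=\tfrac12\|\hat\theta_t-\lambda\|_{N_t}^2-\tfrac12\|\hat\theta_t-\theta\|_{N_t}^2.\tag{6}$$

Let $Y_t=\min_{\lambda\in\Lambda}\Phi_t(\lambda)$. For epoch $T$, put

$$y=5\log(2T),\qquad\Gamma=Mb,\qquad\kappa_T=\min\{2dn+4y,\ 2\log J+2y\}.$$

Since $b=2d+4y$ and $n\le M$, we have $\kappa_T\le2dn+4y\le\Gamma$.

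*Step 1: A good event.* Call $(s,q]$ a *piece* if all its rounds are search rounds of one ray, and write $x=N_q-N_s$. Let $\mathcal E_T$ be the event that the following hold.

- (E1) $N_{t,m}|\bar X_{t,m}-\theta\alpha_m|^2\le b$ for all $m$ and all $t\in[T,2T]$.
- (E2) On every piece, $|G_{s,q}(B)|\le\sqrt{2dn+4y}\,\|B\|_x$ for all $B$.
- (E3) If $J<\infty$, write $\Lambda=\bigcup_{j\le J}\Lambda_j$ with $\Lambda_j$ closed and convex. On every piece and for every $j$, the $\|\cdot\|_{N_q}$-projection $\nu_j$ of $\theta$ on $\Lambda_j$ satisfies $G_{s,q}(\theta-\nu_j)\ge-\sqrt{2\log J+2y}\,\|\theta-\nu_j\|_x$.

A chi-square variable with at most $k$ degrees of freedom exceeds $2k+4y$ with probability at most $e^{-y}$. A union bound over arms and sample sizes shows that (E1) fails with probability at most $2MTe^{-y}$.

Now fix $s<q$ and condition on the history up to time $s$. The arms that the open ray prescribes for rounds $s+1,\dots,q$ are then fixed, and so are the resulting counts and projections. We apply tail bounds to these prescribed arms, whether or not the ray survives until $q$. On a piece, they are the arms actually pulled.

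The best constant in (E2) is the norm of a standard Gaussian vector projected on a subspace of dimension at most $dn$. The variable in (E3) is $\mathcal N(0,\|\theta-\nu_j\|_x^2)$. So each of (E2) and (E3) fails for this pair with probability at most $e^{-y}$. There are at most $T^2$ pairs, and $M\le T$. Hence

$$\mathbb P(\mathcal E_T^c)\le4T^2e^{-y}=(2T)^{-3}.$$

Steps 2–4 take place on $\mathcal E_T$.

*Step 2: Accuracy of the scores.* In this step $t\in[T,2T]$ and all norms are $\|\cdot\|_{N_t}$. Least squares projects the sample means on a subspace that contains the true means. So (E1) gives $\|\hat\theta_t-\theta\|\le\sqrt\Gamma$.

If $\mathcal C(\hat\theta_t)=\mathcal C(\theta)$, put $\mu_t=\lambda_t$. Otherwise put $\mu_t=\hat\theta_t$. In both cases $\mu_t$ is a point of $\Lambda$ nearest to $\hat\theta_t$, so $Y_t=\Phi_t(\mu_t)$.

In the second case, $\theta\in\mathrm{Alt}(\hat\theta_t)$, so $\|\lambda_t-\hat\theta_t\|\le\sqrt\Gamma$. Moreover, $\hat\theta_t$ and all points strictly closer to it than $\lambda_t$ have the answer $\mathcal C(\hat\theta_t)$, and so lie in $\mathrm{Alt}(\theta)$. The point $\lambda_t$ is in their closure. We conclude that, in both cases,

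$$\lambda_t\in\Lambda,\quad\text{and either }\lambda_t=\mu_t\text{ or }\|\theta-\lambda_t\|\le2\sqrt\Gamma.\tag{7}$$

By (2) and (E1),

$$|(\theta-\lambda_t)\alpha_m|\le\sqrt{2u_{t,m}}\le|(\theta-\lambda_t)\alpha_m|+2\sqrt{b/N_{t,m}}.\tag{8}$$

Since $\lambda_t\in\Lambda$, it follows that $\langle u_t,w\rangle\ge F(w)$ for all $w\in\mathcal P_M$.

Let $\rho=\sqrt{2F(N_t)}\le2\sqrt{TF^*}$ be the distance from $\theta$ to $\Lambda$. Then $\|\hat\theta_t-\mu_t\|$ is within $\sqrt\Gamma$ of $\rho$, and (7) gives $\|\theta-\lambda_t\|\le\rho+2\sqrt\Gamma$. By (8) and Minkowski's inequality, $\sqrt{2tz_t}\le\rho+4\sqrt\Gamma$. Using also (6), we get

$$0\le tz_t-F(N_t)\le4\rho\sqrt\Gamma+8\Gamma,\qquad|Y_t-F(N_t)|\le\rho\sqrt\Gamma+\Gamma.\tag{9}$$

*Step 3: Progress on a piece.* Let $(s,q]$ be a piece, and put $D=\|\theta-\mu_q\|_x$. We claim that

$$G_{s,q}(\theta-\mu_q)\ge-\sqrt{\kappa_T}\,D-2\Gamma.\tag{10}$$

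If $\kappa_T=2dn+4y$, this follows from (E2). Otherwise choose $j$ with $\mu_q\in\Lambda_j$. Then $\mu_q$ is the projection of $\hat\theta_q$ on $\Lambda_j$. Projection on a convex set is nonexpansive, so

$$\|\mu_q-\nu_j\|_x\le\|\mu_q-\nu_j\|_{N_q}\le\sqrt\Gamma.$$

Apply (E3) to $\theta-\nu_j$ and (E2) to $\nu_j-\mu_q$. The sum is at least $-\sqrt{\kappa_T}(D+\sqrt\Gamma)-\Gamma$, which gives (10).

Let $\sigma\in(0,1]$. Since $Y_s\le\Phi_s(\mu_q)$, (6) and (10) give

$$Y_q-Y_s\ge\frac{D^2}2-\sqrt{\kappa_T}\,D-2\Gamma\ge(1-\sigma)\frac{D^2}2-\frac{\kappa_T}{2\sigma}-2\Gamma.$$

By (7), (8) and the inequality $(1-\sigma)(r_1+r_2)^2\le r_1^2+r_2^2/\sigma$,

$$\frac{D^2}2+2\Gamma\ge\frac12\|\theta-\lambda_q\|_x^2\ge(1-\sigma)\langle u_q,x\rangle-\frac{2b}\sigma\sum_m\frac{x_m}{N_{q,m}}.$$

Combining the two displays,

$$Y_q-Y_s\ge(1-\sigma)^2\langle u_q,x\rangle-\frac1\sigma\Big(\frac{\kappa_T}2+2b\sum_m\frac{x_m}{N_{q,m}}\Big)-4\Gamma.\tag{11}$$

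*Step 4: Progress in the epoch.* Let $t$ be a search round. Split each interval $(s,s']$ of Lemma 1 into $(s,s'-1]$ and $(s'-1,s']$, dropping empty intervals. This gives at most $2K_T$ pieces.

The terms $\langle u_q,x\rangle$ are nonnegative, so by (3) they sum to at least $h_t(t-T)-(M+1)K_TF^*$. For each arm, $x_m/N_{q,m}\le\log(N_{q,m}/N_{s,m})$, so these ratios sum to at most $\log(2T)$. Put $H=\kappa_TK_T+2\Gamma\log(2T)$. Summing (11) gives

$$Y_t-Y_T\ge h_t(t-T)-2\sigma TF^*-\frac H\sigma-K_T\big(8\Gamma+(M+1)F^*\big).$$

Choose $\sigma=\min\{1,\sqrt{H/(TF^*)}\}$, so that $2\sigma TF^*+H/\sigma\le3\sqrt{HTF^*}+H$. Note that $\Gamma\le H=O(\Gamma K_T)$. With Step 2, this verifies all hypotheses of Lemma 2 for some $\zeta$ with

$$\zeta T=O\Big(\sqrt{HTF^*}+K_T(\Gamma+MF^*)\Big).$$

Now $HT^*=O(U_T)$ and $K_T(\Gamma T^*+M)=O(V_T)$. Let $r_t=R_t/F^*=t\,\mathrm{Gap}_t$, which is at most $t$. Lemma 2 gives

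$$r_t\le\tfrac65r_T+O\big(\sqrt{TU_T}+V_T\big),\qquad T\le t\le2T.\tag{12}$$

*Step 5: Summing over epochs.* Let $T_0$ be the first epoch from which on all the events $\mathcal E_T$ hold. It is finite almost surely by the Borel–Cantelli lemma. Either $T_0=M$, or $T_0=2T$ for an epoch where $\mathcal E_T$ fails. Hence $\mathbb E[T_0^2]\le M^2+\sum_T(2T)^{-1}\le M^2+1$.

Fix $t$, and let $T_1$ be the first epoch with $T_1\ge\max\{T_0,V_t\}$. Then $T_1\le2(T_0+V_t)$. If $t\le T_1$, we have $r_t\le t\le T_1^{2/3}t^{1/3}$. Otherwise apply (12) to the $k\le1+\log_2(t/T_1)$ epochs between $T_1$ and $t$. Since $6/5<2^{1/3}$,

$$r_t\le(\tfrac65)^kT_1+O\Big(\sum_{i=0}^{k-1}(\tfrac65)^i\big(\sqrt{2^{-i}tU_t}+V_t\big)\Big)=O\big(\sqrt{tU_t}+T_1^{2/3}t^{1/3}\big).$$

Dividing by $t$ proves the first claim. The second follows from Jensen's inequality and $\mathbb E[T_0]\le M+1=O(V_t)$. □

### C. Proof of Theorem 2

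The question is that of [18] with signs reversed. The argument is the classical one for minimax regret [19].

If all means are positive, then $\Lambda=(-\infty,0]^M$ and $F(w)=\frac12\sum_mw_m\theta_m^2$. Start from the instance with all means equal to $\theta_0=\sqrt{2F_0}$. There, some arm $m$ has $\mathbb E[N_{t,m}]\le t/M$. Let $\theta$ be obtained by raising the mean of this arm by $\varepsilon=\frac12\sqrt{M/t}$. Since $\varepsilon\le\theta_0/\sqrt8$, we have $F^*=(\theta_0+\varepsilon)^2/2\in[F_0,2F_0]$.

The KL divergence of the law of the first $t$ rounds under the original instance, relative to that under $\theta$, is at most $(t/M)\varepsilon^2/2=1/8$. By Pinsker's inequality, $\mathbb E_\theta[w_{t,m}]\le1/M+1/4\le3/4$. Under $\theta$,

$$\mathrm{Gap}_t=(1-w_{t,m})\Big(1-\frac{\theta_0^2}{(\theta_0+\varepsilon)^2}\Big)\ge(1-w_{t,m})\frac{\varepsilon}{\theta_0+\varepsilon}=(1-w_{t,m})\sqrt{\frac{MT^*}{8t}}.$$

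Take expectations and use $4\sqrt8<12$. □

### D. Proof of Theorem 3

Let $\epsilon=\max_{T\le t\le2T}\epsilon_t$. By (1), (H1) holds whenever $\zeta\ge\epsilon$. For an interval $(s,s']$ of Lemma 1, monotonicity of $F$, (1) and (3) give

$$F(N_{s'})-F(N_s)\ge\langle g_{s'-1},N_{s'-1}-N_s\rangle-4T\epsilon\ge\ell(s'-s-M-1)-4T\epsilon.$$

The left side is nonnegative, so we may multiply the right side by $h_t/\ell\le\min\{1,F^*/\ell\}$. Summing over the rays up to a search round $t$,

$$F(N_t)-F(N_T)\ge h_t(t-T)-(M+1)K_TF^*-4T\epsilon\sum_{\rm rays}\min\{1,F^*/\ell\}.\tag{13}$$

Fix $\zeta>0$. For large $T$ we have $a\le F^*+\zeta$, so every offset $\Delta\ge\zeta$ has $\eta(\Delta)\ge\zeta/(8F^*+17\zeta)$. By (V), such an offset is used by at most $K'$ rays, where $K'$ does not depend on $T$. The offsets decrease geometrically and $\ell\ge\Delta$. So the sum in (13) is at most $10K'F^*/\zeta$ whenever $\Delta_t\ge\zeta$.

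Since $\epsilon\to0$ and $K_T=o(T)$, Lemma 2 applies in all late epochs. It gives $R_{2T}/(2T)\le\frac35R_T/T+\frac{23}2\zeta$, so $\limsup_TR_T/T\le29\zeta$. A second application gives $\limsup_tR_t/t\le58\zeta$. As $\zeta$ is arbitrary, $F(w_t)\to F^*$. By upper semicontinuity, every limit point of $(w_t)$ lies in $\mathcal S^*(\theta)$. Compactness of $\mathcal P_M$ proves the first claim.

For the second claim, bound the sum in (13) by $K_T$. Lemma 2 then applies with $\zeta=O(T^{-p}\log^2T)$. Since $6/5<2^{1-p}$, iterating it gives $R_t=O(t^{1-p}\log^2t)$. □

### E. Proof of Corollary 1

Constants here may depend on the instance and on $c$. By (6), $Z(t)\ge Y_t$ when $\mathcal C(\hat\theta_t)=\mathcal C(\theta)$. Otherwise $Y_t\le0\le Z(t)$. Combine this with (9), Theorem 1 and $T_0^{2/3}t^{1/3}\le T_0^2+\sqrt t$. For some $c'\ge F^*$ and all $t\ge T_0$,

$$Z(t)\ge tF^*-c'\Big(\sqrt{t\log^3t}+T_0^2\Big).$$

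This also holds for $M\le t<T_0$, where the right side is negative.

Put $Q=L+c'T_0^2$. If the algorithm has not stopped by time $t\ge M$, then

$$tF^*<Q+c\log(tL)+c'\sqrt{t\log^3t}.$$

This forces $t=O(Q)$, and hence $\tau_\delta\le T^*Q+O\big(\sqrt{Q\log^3Q}\big)$. The function $\sqrt{Q\log^3Q}$ is Lipschitz on $[2,\infty)$. So $\tau_\delta\le T^*L+O\big(\sqrt{L\log^3L}+T_0^2\big)$, and we take expectations. □

## VI. Conclusion

The closest alternative computed by the stopping rule is enough to sample at the optimal order $t^{-1/2}$, up to logarithms, in every Gaussian identification problem. For scalar problems whose alternatives form polynomially many convex sets, the leading term also has the optimal worst-case dependence on $M$ and $T^*$. For general distributions, the same scheme converges without summable errors or bounded curvature. Two questions remain open. We do not know whether the factor $\sqrt\kappa$ is necessary for general alternative sets, and our bound with universal constants is proved only for Gaussian arms.
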